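\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{braket}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\tr}[1]{\mathrm{Tr}\left[#1\right]}
\newcommand{\trh}[1]{\mathrm{Tr}_h\left[#1\right]}
\newcommand{\Ot}{\widetilde{O}}

\title{A short proof of gradient estimation for\\ quantum Boltzmann machines with hidden units}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Wiebe and Wossnig on estimating the gradient of the quantum relative entropy for a general quantum Boltzmann machine with hidden units.
The proof uses one power series for the objective.
Each term of the series is measured by a Hadamard test on a product of two reflections, and the series converges at complex weights, which justifies a scalar difference formula.
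No formula for the derivative of the matrix logarithm is needed, and no Gibbs state is prepared.
The original argument assumes a lower bound $1/\kappa$ on the spectrum of the visible state, which its final statement omits.
We show that the statement is false without it.
With it we recover the claimed query bound, improve $\epsilon^{-3}$ to $\epsilon^{-2}$, and use $\Ot(\kappa/\epsilon^2)$ copies of the data per partial derivative, which is optimal up to logarithms.
\end{abstract}

\section{Introduction}

Generative training looks for a concise model of a quantum state $\rho$ that is available only through copies.
A quantum Boltzmann machine~\cite{amin,kieferova} takes this model to be the marginal of a thermal state,
\begin{equation}
\sigma_v=\frac{\trh{e^{-H(\theta)}}}{Z},\qquad Z=\tr{e^{-H(\theta)}} .
\end{equation}
The Hamiltonian acts on $n_v$ visible and $n_h$ hidden qubits, of total dimension $N=2^{n_v+n_h}$, and depends on weights $\theta\in\mathbb{R}^D$.
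The weights are tuned to reduce the relative entropy $\tr{\rho\log\rho}-\tr{\rho\log\sigma_v}$, so the quantity to estimate is $\nabla_\theta\tr{\rho\log\sigma_v}$.
When all units are visible the logarithm cancels the exponential, and training is well understood~\cite{kieferova,coopmans}.
Hidden units put a partial trace between the two.

Wiebe and Wossnig~\cite[Theorem 5]{ww} gave the first algorithm for general $d$-sparse Hamiltonians.
Their theorem says that, if $\norm{\sigma_v}<1/\pi$, then with probability $2/3$ all entries of the gradient can be found to within $\epsilon\in(0,1/6)$ using
\begin{equation}
\label{eq:ww}
\Ot\left(\sqrt{\frac{N}{z}}\,\frac{D\norm{H(\theta)}d\,\mu^5\gamma}{\epsilon^3}\right)
\end{equation}
queries to the Hamiltonian and the data.
Here $z\le Z$ is known, $\mu\in O(n_h+\log(1/\epsilon))$ and $\norm{\partial_\theta\sigma_v}\le e^\gamma$; we read $\mu$ and $\gamma$ as being at least $1$.
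Their proof combines a Fourier approximation of the logarithm, Duhamel's formula, divided differences of $\sigma_v$, a second Fourier approximation, Gibbs state preparation and sample based Hamiltonian simulation.
The simplest later approach that we know is due to Wilde~\cite{wilde}.
He derives an exact formula for the gradient from integral representations of the derivatives of the matrix exponential and logarithm.
To measure it he applies quantum singular value transformation to obtain $\sigma_v^{-1/2}$ and the modular flow of $\sigma_v$, and follows this with a swap test and Hamiltonian simulation.
Both approaches differentiate a matrix function first and then build a circuit for the result.

\paragraph{Our Contribution:}
We measure the objective first and then differentiate a scalar function.
We also leave $\trh{e^{-H}}$ unnormalized, so that it is, up to a known factor, the compression of one projector by another.
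The proof then consists of three elementary lemmas.
Besides the Hadamard test, the only subroutine we import is a circuit with $e^{-H/2}$ as a block, a standard first step in the Gibbs state preparation on which \cite{ww} also relies.

The statement needs one correction.
The proof in \cite{ww} approximates the logarithm on an interval $[\delta_l,\delta_u]$ with $\delta_l>0$ that must contain the spectrum of $\sigma_v$, but $\delta_l$ does not appear in \eqref{eq:ww}.
(The condition $\norm{\sigma_v}\ge2^{-n_v}$ listed in that theorem holds for every state.)
If the implied constant may depend on $\delta_l$, then Theorem~\ref{thm:main} proves \eqref{eq:ww} in full and improves it.
If it may not, then \eqref{eq:ww} is false, as Theorem~\ref{thm:lower} shows on four qubits.

The ingredients have been used before.
The Taylor series of the logarithm and high-order differences both occur in \cite{ww}, inside the longer chain above.
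The same series underlies classical log-likelihood estimation by inverse binomial sampling~\cite{ibs}, and our difference formula is the classical one used for quantum gradient estimation in~\cite{gaw}.
Applying $e^{-H/2}$ to half of a maximally entangled state comes from Gibbs sampling~\cite{poulin,chowdhury}.
Writing a matrix power as a random power of a quantum walk is the fast-forwarding idea of Apers and Sarlette~\cite{apers}, which was combined with Hadamard tests and random sampling in~\cite{gonzalez,chakraborty}.
A different estimator for $\tr{\rho\log\sigma}$ is given in~\cite{wang}.
What we add is the way these are combined, the analyticity estimate that makes the combination work, and the lower bound.

\section{Training with Hidden Units}

Let $H(\theta)=H_0+\sum_{j=1}^D\theta_jH_j$ be $d$-sparse with Hermitian terms, normalized so that $\norm{H_j}\le1$ for $j\ge1$.
No commutation relations are assumed.
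As in \cite{ww}, an oracle $O_H$ gives the positions and values of the non-zero entries of the Hamiltonian at weights of our choice, and an oracle $O_\rho$ supplies copies of a purification of $\rho$.
Our algorithm ignores the purifying system.
At the current weights we write $H=H(\theta)$, and we are given numbers $\Lambda,z,\kappa>0$ with
\begin{equation}
\label{eq:assumptions}
I\preceq H\preceq\Lambda I,\qquad Z\ge z,\qquad\sigma_v\succeq I/\kappa .
\end{equation}
The first two conditions are those of the Gibbs state preparation in \cite{ww}, and $\Lambda$ plays the role of $\norm{H(\theta)}$ in \eqref{eq:ww}.
The third has $\kappa=1/\delta_l$.
It excludes no machine, since $\kappa=2^{n_v}e^{\Lambda}$ is always valid, but note that $\kappa\ge2^{n_v}$.
Throughout, $\Ot$ hides factors polylogarithmic in $D,d,\Lambda,\kappa,N/z$ and the inverse error parameters.

\subsection{Gradient estimation for general Hamiltonians}

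Fix a direction $V=H_j$ and define
\begin{equation}
\label{eq:series}
A(t)=2^{-n_h}\,\trh{e^{-H-tV}},\qquad
F(t)=-\sum_{k\ge1}\frac1k\tr{\rho\,(I-A(t))^k}.
\end{equation}
For small real $t$ we have $0\prec A(t)\preceq I$, so $F(t)=\tr{\rho\log A(t)}$.
Let $F_0$ be the same function for the machine in which every unit is declared hidden.
Its visible space has dimension one, so $F_0(t)=\log\left(\tr{e^{-H-tV}}/N\right)$, and
\begin{equation}
\label{eq:split}
\tr{\rho\log\sigma_v(\theta+te_j)}=F(t)-F_0(t)-n_v\log2 .
\end{equation}
It therefore suffices to have a method for estimating $F'(0)$.
We use the parameters
\begin{equation}
a=\frac{z}{2^{n_h}\kappa},\qquad r=\frac1{8\sqrt\kappa},\qquad L=\log\frac4a ,
\end{equation}
and note that $aI\preceq A(0)\preceq I/e$ by \eqref{eq:assumptions}.
The first lemma says that the series tolerates complex weights.
It is proved, like the other statements of this section, in Section~\ref{sec:proofs} of the supplemental material.

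\begin{lemma}
\label{lem:disc}
For all complex $t$ with $\abs t\le r$ we have $\norm{I-A(t)}\le1-a/4$.
Consequently $F$ is analytic in this disc, and $\abs{F(t)}\le L$ there.
\end{lemma}

Next we measure the series at a real point $t$.
Let $\ket\Omega$ be the normalized maximally entangled state of the hidden register and a copy of it.
Every operator $Y$ on the visible and hidden units satisfies
\begin{equation}
\label{eq:omega}
\bra\Omega Y\ket\Omega=2^{-n_h}\,\trh{Y},
\end{equation}
where identities on untouched registers are omitted.
Let $U$ be a unitary, using an ancilla register, whose block $E=\bra0U\ket0$ approximates $e^{-(H+tV)/2}$ (Theorem~\ref{thm:block}).
Define two projectors and the product of the associated reflections,
\begin{equation}
P=\ket{\Omega,0}\!\bra{\Omega,0},\qquad Q=U^\dagger\ket0\!\bra0U,\qquad W=(2P-I)(I-2Q).
\end{equation}
We identify the range of $P$ with the visible space.
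By \eqref{eq:omega}, $PQP$ acts there as $\tilde A=2^{-n_h}\trh{E^\dagger E}$, which approximates $A(t)$.
Multiplying out gives
\begin{equation}
\tfrac14\left(W+2I+W^{-1}\right)=(P-Q)^2,\qquad(P-Q)^2P=P-PQP .
\end{equation}
So $\frac14(W+2I+W^{-1})$ preserves the range of $P$ and acts on it as $I-\tilde A$.
Its $k$-th power is the mean of $W^J$, where $J+k$ has the distribution $\mathrm{Binomial}(2k,\frac12)$.
Hence
\begin{equation}
\label{eq:walk}
\tr{\rho\,(I-\tilde A)^k}=\mathbb{E}_J\,\tr{\left(\rho\otimes\ket{\Omega,0}\!\bra{\Omega,0}\right)W^J},
\qquad\mathbb{E}\abs J\le\sqrt{k/2}.
\end{equation}
The right side is the mean of a Hadamard test.
Algorithm~\ref{alg:sample} applies this test to a random term of the series.

\begin{algorithm}[ht]
\caption{One sample of the series for $F(t)$, cut off at $K=2^\ell-1$}
\label{alg:sample}
\begin{algorithmic}
\STATE {\bfseries Input:} One copy of $\rho$, the unitary $W$, and an integer $\ell$.
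\STATE {\bfseries Output:} A number in $[-\ell,\ell]$ with mean $-\sum_{k=1}^K\frac1k\mathrm{Tr}[\rho\,(I-\tilde A)^k]$.
\STATE {\bfseries 1.} Draw $s$ uniformly from $\{0,\dots,\ell-1\}$, then $k$ uniformly from $\{2^s,\dots,2^{s+1}-1\}$.
\STATE {\bfseries 2.} Draw $J$ so that $J+k$ is $\mathrm{Binomial}(2k,\frac12)$.
\STATE {\bfseries 3.} Run the Hadamard test for $W^J$ on $\rho\otimes\ket{\Omega,0}\!\bra{\Omega,0}$, with outcome $y=\pm1$.
\STATE {\bfseries 4.} Return $-\ell\,2^sy/k$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:value}
Let $t\in[-r,r]$ and $\delta,\eta\in(0,1)$.
Averaging runs of Algorithm~\ref{alg:sample} gives $F(t)$ to within $\delta$, with probability at least $1-\eta$, from $\Ot(\delta^{-2})$ copies of $\rho$ and an expected number $\Ot(\Lambda d\,a^{-1/2}\delta^{-2})$ of queries to $O_H$.
\end{lemma}

The last step passes from values to a derivative, and involves no operators.

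\begin{lemma}
\label{lem:difference}
Let $f$ be analytic with $\abs f\le L$ on the disc $\abs t<r$.
For an integer $m\ge1$ and $0<\abs i\le m$ put
\begin{equation}
\Delta=\frac r{2m},\qquad w_i=\frac{(-1)^{i+1}}{i}\binom{2m}{m+i}\Big/\binom{2m}{m}.
\end{equation}
If $\abs{y_i-f(i\Delta)}\le\delta$ for all these $i$, then
\begin{equation}
\label{eq:difference}
\Big\lvert f'(0)-\frac1\Delta\sum_iw_iy_i\Big\rvert\le\frac{4m^2}{r}\left(\delta+L\,4^{-m}\right).
\end{equation}
\end{lemma}

Logarithmically many values of $F$ and $F_0$, each to a precision of about $r\epsilon$, thus determine one entry of the gradient.
This gives the main result.

\begin{theorem}
\label{thm:main}
Assume \eqref{eq:assumptions}, let $\rho$ be any density matrix on the visible units, and let $\epsilon\in(0,1/6)$.
There is a quantum algorithm whose output $\mathcal G\in\mathbb R^D$ satisfies
\begin{equation}
\norm{\nabla_\theta\tr{\rho\log\sigma_v}-\mathcal G}_{\max}\le\epsilon
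\end{equation}
with probability at least $2/3$.
It uses $\Ot(D\kappa/\epsilon^2)$ copies of $\rho$ and
\begin{equation}
\label{eq:cost}
\Ot\left(\sqrt{\frac Nz}\,\frac{D\Lambda d}{\epsilon^2}\cdot\frac{\kappa^{3/2}}{2^{n_v/2}}\right)
\end{equation}
queries to $O_H$.
Apart from compiling the subroutine of Theorem~\ref{thm:block}, its classical precomputation takes time polylogarithmic in $D\kappa N/(z\epsilon)$.
\end{theorem}

For fixed $\delta_l=1/\kappa$, the total cost is \eqref{eq:ww} with $\mu^5\gamma/\epsilon^3$ replaced by $1/\epsilon^2$.
The hypothesis $\norm{\sigma_v}<1/\pi$ is not needed.

\subsection{Dependence on the smallest eigenvalue}

No algorithm can avoid a polynomial dependence on $\kappa$, even if it is told the Hamiltonian.

\begin{theorem}
\label{thm:lower}
For every $\beta\ge3$ there is a machine with $n_v=3$, $n_h=1$, $D=1$ and $d=2$, and a value of its weight, such that $\norm{\sigma_v}\le1/4$, $\norm{\partial_\theta\sigma_v}\le1$, and \eqref{eq:assumptions} holds with
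\begin{equation}
\Lambda=2\beta+3,\qquad N/z=2e^2,\qquad\kappa=4(1+e^{2\beta}).
\end{equation}
For this machine, any algorithm that estimates $\partial_\theta\tr{\rho\log\sigma_v}$ to within $\epsilon\in(0,1/6)$, with probability at least $2/3$ for every $\rho$, needs $\Omega\left(\kappa/(\epsilon^2\log^2\kappa)\right)$ queries to $O_\rho$.
\end{theorem}

On these machines and at fixed $\epsilon$, the bound \eqref{eq:ww} is $\Ot(\beta)$, while the true cost is exponential in $\beta$.
Theorem~\ref{thm:lower} also shows that, for one partial derivative, the number of copies in Theorem~\ref{thm:main} is optimal up to logarithms.

\section{Conclusion}

The gradient of the relative entropy for a machine with hidden units can be estimated from one power series, two reflections and a scalar difference formula.
The factor $\sqrt{N/z}$, which in \cite{ww} is the price of preparing a Gibbs state, appears here as the typical size of the exponent $J$.

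Some questions remain.
We do not know whether the power of $\kappa$ in the number \eqref{eq:cost} of Hamiltonian queries is optimal, and we have not tried to reduce the linear dependence on $D$.
Like \cite{ww} and unlike \cite{wilde}, we query the Hamiltonian at shifted weights.
Finally, since $\kappa\ge2^{n_v}$, efficient training with many visible units has to use further structure.
Section~\ref{sec:variants} gives one such case.

\section{Supplemental material}

\subsection{Mathematical preliminaries}

The Hadamard test for a unitary $W$ on a state $\tau$ applies $W$ controlled on a qubit in the state $\ket+$, and measures that qubit in the basis $\ket\pm$.
The outcome $\pm1$ has mean $\mathrm{Re}\,\tr{\tau W}$.
Our other subroutine is the following.

\begin{theorem}[{van Apeldoorn, Gily\'en, Gribling and de Wolf~\cite[Theorem 40]{aggw}}]
\label{thm:block}
Let $M$ be a $d$-sparse Hermitian matrix with $I/2\preceq M\preceq2\Lambda I$, where $\Lambda\ge1$, and let $\zeta\in(0,1/2]$.
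A unitary $U$ with $\norm{\bra0U\ket0-e^{-M/2}}\le\zeta$ can be implemented with $O(\Lambda d\,\mathrm{polylog}(\Lambda d/\zeta))$ queries to $M$.
\end{theorem}

The cited theorem treats any function $f(x_0+x)=\sum_lc_lx^l$ with $\sum_l\abs{c_l}(R+\frac12)^l\le1$, where $R\ge\frac12$ and $\norm{M-x_0I}\le R$.
We have stated the case $f(x)=e^{-x/2}$, $x_0=2\Lambda$, $R=2\Lambda-\frac12$, in which this sum is $e^{-\Lambda}e^{\Lambda}=1$.

We also need a standard perturbation bound in the Schatten $2$-norm: for $\norm V\le1$ and complex $\abs t\le1$,
\begin{equation}
\label{eq:dyson}
\norm{e^{-(H+tV)/2}-e^{-H/2}}_2\le\left(e^{\abs t/2}-1\right)\sqrt Z\le\abs t\sqrt Z .
\end{equation}
To see this, expand $e^{-(H+tV)/2}$ in its Dyson series.
The term of order $k$ is $(-t/2)^k$ times the integral of $e^{-s_0H/2}Ve^{-s_1H/2}\cdots Ve^{-s_kH/2}$ over the simplex $s_i\ge0$, $\sum_is_i=1$, which has measure $1/k!$.
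By H\"older's inequality with exponents $2/s_i$, the integrand has $2$-norm at most $\prod_iZ^{s_i/2}=\sqrt Z$.
Summing over $k\ge1$ gives \eqref{eq:dyson}.

\subsection{Deferred proofs}
\label{sec:proofs}

\subsubsection{Convergence at complex weights}

\begin{proof}[Proof of Lemma~\ref{lem:disc}]
For a visible vector $x$ put $B(t)x=e^{-(H+tV)/2}(x\otimes\ket\Omega)$.
Then $A(t)=B(\bar t)^\dagger B(t)$ by \eqref{eq:omega}.
Let $x$ be a unit vector and $b=\norm{B(0)x}$, so that
\[
b^2=2^{-n_h}Z\,\langle x,\sigma_vx\rangle\ge2^{-n_h}Z/\kappa\ge a .
\]
Equation \eqref{eq:omega}, applied to $Y^\dagger Y$, gives $\norm{Y(x\otimes\ket\Omega)}^2\le2^{-n_h}\norm Y_2^2$ for every $Y$.
With \eqref{eq:dyson} we obtain, for $\abs t\le r$,
\begin{equation}
\label{eq:relative}
\norm{B(t)x-B(0)x}\le\abs t\sqrt{2^{-n_h}Z}\le\abs t\sqrt\kappa\,b\le b/8 .
\end{equation}
This holds for every unit vector $x$ and also for $\bar t$, so $\norm{B(\bar t)}\le\frac98\norm{B(0)}\le\frac98e^{-1/2}$.
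Therefore
\begin{align*}
\mathrm{Re}\,\langle x,A(t)x\rangle&=\mathrm{Re}\,\langle B(\bar t)x,B(t)x\rangle\ge\left(1-\tfrac28-\tfrac1{64}\right)b^2\ge0.7\,b^2,\\
\norm{A(t)x}^2&\le\norm{B(\bar t)}^2\norm{B(t)x}^2\le\left(\tfrac98\right)^4e^{-1}b^2\le0.6\,b^2 .
\end{align*}
It follows that $\norm{x-A(t)x}^2\le1-1.4\,b^2+0.6\,b^2\le1-a/2\le(1-a/4)^2$.
The terms of the series \eqref{eq:series} are entire functions of $t$.
On the disc they are bounded by $(1-a/4)^k/k$, and these numbers sum to $L$.
\end{proof}

\subsubsection{Estimating the objective}

\begin{proof}[Proof of Lemma~\ref{lem:value}]
Take the least $\ell$ with $K=2^\ell-1\ge(4/a)\log(12/(a\delta))$.
By Lemma~\ref{lem:disc}, the terms of \eqref{eq:series} with $k>K$ contribute at most $(4/a)e^{-aK/4}\le\delta/3$.

Since $\abs t\le1/8$, Theorem~\ref{thm:block} applies to $M=H+tV$.
We use it with $\zeta=\delta/(6K)$.
Both $E$ and $e^{-M/2}$ are contractions, so \eqref{eq:omega} shows that $\tilde A$ and $A(t)$ lie between $0$ and $I$ and differ by at most $2\zeta$ in norm.
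Telescoping gives $\lVert(I-\tilde A)^k-(I-A(t))^k\rVert\le2k\zeta$.
Replacing $A(t)$ by $\tilde A$ thus changes the sum of the first $K$ terms by at most $2K\zeta=\delta/3$.

Algorithm~\ref{alg:sample} draws each $k\in[2^s,2^{s+1})$ with probability $1/(\ell2^s)$, so by \eqref{eq:walk} its output has the stated mean.
The output lies in $[-\ell,\ell]$.
By Hoeffding's inequality, the average of $\lceil18\ell^2\delta^{-2}\log(2/\eta)\rceil$ runs is within $\delta/3$ of the mean with probability at least $1-\eta$.
Each run uses one copy of $\rho$ and $2\abs J$ calls to $U$ or $U^\dagger$, and $\mathbb E\abs J\le\sqrt K=\Ot(a^{-1/2})$.
\end{proof}

\subsubsection{Estimating the gradient}

\begin{proof}[Proof of Lemma~\ref{lem:difference}]
Let $p$ be the Taylor polynomial of $f$ at $0$ of degree $2m$.
By Cauchy's estimates, $\abs{f-p}\le L\sum_{k>2m}2^{-k}=L4^{-m}$ on $\abs t\le r/2$.
The polynomial $q(x)=(p(x\Delta)-p(0))/x$ has degree below $2m$, so its $2m$-th difference vanishes:
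\[
\sum_{i=-m}^m(-1)^i\binom{2m}{m+i}q(i)=0 .
\]
Since $q(0)=\Delta f'(0)$ and $w_{-i}=-w_i$, this says that $\Delta f'(0)=\sum_{i\ne0}w_i\,p(i\Delta)$.
The sum has $2m$ terms, each with $\abs{w_i}\le1$ and $\abs{y_i-p(i\Delta)}\le\delta+L4^{-m}$.
This gives \eqref{eq:difference}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The machine with every unit hidden satisfies \eqref{eq:assumptions} with $1$ in place of $\kappa$.
Its parameters are $z/N\ge a$ and $1/8\ge r$, because $\kappa\ge2^{n_v}$.
The conclusions of Lemma~\ref{lem:disc}, and hence those of Lemma~\ref{lem:value}, therefore hold for $F_0$ with the same $a,r,L$ as for $F$.
Set
\[
m=\left\lceil\log_2\frac{32L}{r\epsilon}\right\rceil,\qquad\delta=\frac{r\epsilon}{16m^2},\qquad\eta=\frac1{24mD}.
\]
In each of the $D$ directions, estimate $F$ and $F_0$ at the $2m$ points $i\Delta$ by Lemma~\ref{lem:value}.
With probability at least $5/6$, all $4mD$ estimates are within $\delta$.
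In that case Lemma~\ref{lem:difference}, together with $m^2\le2^{m+1}$, gives each of $F'(0)$ and $F_0'(0)$ to within $\epsilon/4+\epsilon/4$.
By \eqref{eq:split}, the difference of the two results is within $\epsilon$ of the partial derivative.

We have $\delta^{-2}=\Ot(\kappa/\epsilon^2)$ and $a^{-1/2}=\sqrt{N/z}\,\sqrt{\kappa/2^{n_v}}$.
So the number of copies is $\Ot(D\kappa/\epsilon^2)$, and the expected number of queries to $O_H$ is bounded by \eqref{eq:cost}.
Stop the algorithm if it exceeds six times this bound.
By Markov's inequality, that adds at most $1/6$ to the failure probability.
The precomputation consists of the parameters above and the $2m$ numbers $w_i$.
\end{proof}

\subsubsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\mathsf X_1,\mathsf Z_1$ be Pauli matrices on the first visible qubit, and $\mathsf X_h$ a Pauli matrix on the hidden qubit.
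For $0\le\theta\le1$ put
\[
H(\theta)=(\beta+2)I-\beta\,\mathsf Z_1-\theta\,\mathsf X_1\mathsf X_h,\qquad R=\sqrt{\beta^2+\theta^2}\le\beta+1 .
\]
The two Pauli terms anticommute.
Hence the eigenvalues of $H$ are $\beta+2\pm R$, and
\[
\frac ZN=e^{-\beta-2}\cosh R\ge\frac1{2e^2},\qquad
\sigma_v=\frac{I+u\,\mathsf Z_1}8,\qquad u=\frac{\beta\tanh R}R .
\]
We have $0<u\le\tanh\beta$ and $\abs{\partial_\theta u}\le\beta/R^2\le1$, which gives the remaining bounds in the statement.

Let $g(\theta)=\log\frac{1-u}{1+u}$, so that $g(0)=-2\beta$.
At $\theta_1=6\beta e^{-\beta}\le1$, the inequalities $u\le\beta/R$ and $R\le2\beta$ give
\[
\frac{1-u}{1+u}\ge\frac{R-\beta}{R+\beta}=\frac{\theta_1^2}{(R+\beta)^2}\ge4e^{-2\beta}.
\]
Thus $g(\theta_1)-g(0)>1$.
By the mean value theorem there is a weight $\theta\in(0,\theta_1)$ at which $G:=g'(\theta)\ge e^\beta/(6\beta)\ge1$.
We fix this weight.

For the data $\rho_q=\mathrm{diag}(1-q,q)\otimes\ket{00}\!\bra{00}$ we have $\tr{\rho_q\log\sigma_v}=\log\frac{1+u}8+q\,g$.
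Put $x=3\epsilon/G<1/2$.
The derivatives for $q=\frac12$ and $q=\frac12+x$ differ by $3\epsilon$, so the algorithm tells these two cases apart with probability at least $2/3$.
Purify the first qubit as $\sqrt{1-q}\ket{00}+\sqrt q\ket{11}$.
The two purifications have squared overlap $\frac12+\frac12\sqrt{1-4x^2}\ge1-2x^2$, so $T$ copies of them are at trace distance at most $\sqrt{2Tx^2}$.
This distance must be at least $1/3$, and hence
\[
T\ge\frac{G^2}{162\,\epsilon^2}=\Omega\left(\frac\kappa{\epsilon^2\log^2\kappa}\right).\qedhere
\]
\end{proof}

Two other readings of \cite[Theorem 5]{ww} fail for the same reason.
First, suppose that $O_\rho$ is a state preparation unitary that may be inverted.
The two unitaries above can be chosen $O(x)$ apart in norm, so $\Omega(1/x)$ queries are needed, which is still exponential in $\beta$.
Second, suppose that $\norm{\sigma_v}\ge2^{-n_v}$ is taken to mean $\kappa=O(2^{n_v})$.
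Place the example on eight basis states of a visible space of dimension $2^{n_v}=e^{2\beta}$, and give all other states the energy $2\beta+2$.
Then $Z=\Theta(1)$, $\kappa=O(2^{n_v})$, and the log-ratio $g$ is unchanged.
At fixed $\epsilon$ the cost is $\Omega(2^{n_v}/n_v^2)$, while \eqref{eq:ww} is $\Ot(2^{n_v/2})$.

\subsection{Two variants}
\label{sec:variants}

\paragraph{Hamiltonians of small norm.}
We always have $A(0)\succeq e^{-\Lambda}I$, and the Dyson series in operator norm gives $\norm{B(t)-B(0)}\le\abs t$.
So $b^2\ge a$ and the final bound $b/8$ in \eqref{eq:relative} also hold with $a=e^{-\Lambda}$ and $r=\sqrt a/8$.
The rest of the proof is unchanged, and the cost becomes $\Ot(D\Lambda d\,e^{3\Lambda/2}/\epsilon^2)$ for any number of units.
In particular, for bounded $\Lambda$ the bound \eqref{eq:ww} holds with no dependence on $\delta_l$.

\paragraph{Efficient Gibbs state preparation.}
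Suppose that, at each shifted weight, a unitary $C$ prepares a purification of $\sigma_v$.
Let $S$ swap its visible output with the data register.
Then $U=C^\dagger SC$ has the block $\sigma_v$~\cite{low}.
Running Algorithm~\ref{alg:sample} with this $U$ and without $\ket\Omega$ gives $\tilde A=\sigma_v^2$, and so estimates $2\,\tr{\rho\log\sigma_v}$.
By \eqref{eq:relative} we have $\sigma_v(\theta+te_j)\succeq(7/9)^2I/\kappa$ for $t\in[-r,r]$, so a cutoff $K=\Ot(\kappa^2)$ suffices.
Lemma~\ref{lem:difference}, applied to $F-F_0$ with the bound $2L$, then gives the gradient from $\Ot(D\kappa^2/\epsilon^2)$ uses of $C$ and $C^\dagger$.
As in \cite{ww}, a faster Gibbs state preparation therefore removes the factor $\sqrt{N/z}$.

\end{document}
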